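# Thermal Qsamples and the Precision Term in Quantum Convex-Body Volume Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known quantum algorithm for the volume of a convex body in $\mathbb R^d$ makes $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$ membership queries (Zhang, 2026). Its second term is exactly the square root of the best classical bound. We show that this term is not optimal. For a near-isotropic body, $\widetilde O(d^{35/26}/\varepsilon)$ queries suffice, where $35/26<1.347$. For any body with polynomial aspect ratio, $\widetilde O(d^{5/2}+d^{35/26}/\varepsilon)$ queries suffice. These are query bounds only, and we do not bound the gate complexity. The proof anneals through the thermal states of a quantum particle confined to the body, and exploits the vanishing of their wave functions near the boundary. We also prove that $\widetilde\Omega(\sqrt d/\varepsilon)$ queries are necessary for general bodies when $2^{-d/4}\le\varepsilon\le1/4$.

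## 1 Introduction

Let $K\subset\mathbb R^d$ be a convex body, given by a membership oracle and by concentric inner and outer balls whose radii have ratio $\mathrm{poly}(d)$. The volume estimation problem asks for $\mathrm{vol}(K)$ within a factor $1\pm\varepsilon$, with probability at least $2/3$. Since the work of Dyer, Frieze, and Kannan [DFK91], algorithms for it have combined annealing with random walks. The best classical bound is $\widetilde O(d^3/\varepsilon^2)$ queries. It follows from the Gaussian cooling of Cousins and Vempala [CV18] and the rounding algorithm of Liu, Peng, Stepin, and Tang [LPST26].

Quantum algorithms [CCH+23, CH23, CAG26] replace samples by their coherent encodings, called *qsamples*, and random walks by quantum walks. The best of them, due to Zhang [Zha26], makes $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$ queries. The first term pays for rounding. The second, which we call the *precision term*, is a product of two factors. Zhang's product estimator uses $\widetilde O(\sqrt d/\varepsilon)$ reflections about qsamples. Each reflection costs $\widetilde O(d)$ queries, the square root of the mixing time. The product is the square root of the classical bound, so it looks like a natural end point.

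However, the estimator never uses the fact that the annealed distributions live on the body. It only needs overlapping qsamples whose normalization constants telescope to the volume. We therefore ask:

> *Can one anneal through other qsamples, which are cheaper to work with than the square root of the mixing time, and still recover the volume?*

### 1.1 Main results

The answer is yes. We use the oracle of [Zha26], which answers membership exactly at dyadic points and may be queried in superposition. Call $K$ *near-isotropic* if its uniform distribution has covariance between $I/2$ and $2I$ and mean of norm at most $1/4$. The notation $\widetilde O$ hides powers of $\log(d/\varepsilon)$.

**Theorem 1.1 (Main theorem).** *For $0<\varepsilon<1/2$, a quantum algorithm estimates the volume of every near-isotropic convex body in $\mathbb R^d$ to relative error $\varepsilon$, with probability at least $9/10$, using $\widetilde O(d^{35/26}/\varepsilon)$ membership queries. Computation between queries is unrestricted.*

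Zhang's rounding procedure extends this to other bodies.

**Corollary 1.2.** *For convex bodies given with concentric inner and outer balls of radius ratio $\mathrm{poly}(d)$, volume estimation has quantum query complexity $\widetilde O(d^{5/2}+d^{35/26}/\varepsilon)$.*

The corollary improves on [Zha26] when $\varepsilon$ is polynomially smaller than $1/d$. For larger $\varepsilon$, both bounds are dominated by the same rounding term. Theorem 1.1 improves on the known bounds for near-isotropic bodies already at constant $\varepsilon$. Unlike Zhang's algorithm, ours is not shown to run in polynomial time.

Our second result shows that the coefficient of $1/\varepsilon$ must grow polynomially with the dimension.

**Theorem 1.3 (Lower bound).** *For all large $d$ and $2^{-d/4}\le\varepsilon\le1/4$, quantum volume estimation requires*
$$\Omega\!\left(\frac{\sqrt d}{\varepsilon\log^{3/2}(d/\varepsilon)}\right)$$
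*membership queries, even if $B(0,d^{-1/2})\subseteq K\subseteq B(0,2\sqrt d)$.*

| | Reference | Setting | Membership queries |
|---|---|---|---|
| Classical algorithm | [CV18, LPST26] | general | $\widetilde O(d^3/\varepsilon^2)$ |
| Quantum algorithm | [CAG26] | well-rounded | $\widetilde O(d^2+d^{7/4}/\varepsilon)$ |
| | [Zha26] | general | $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$ |
| | **Theorem 1.1** | near-isotropic | $\widetilde O(d^{35/26}/\varepsilon)$ |
| | **Corollary 1.2** | general | $\widetilde O(d^{5/2}+d^{35/26}/\varepsilon)$ |
| Quantum lower bound | [CCH+23] | $1/d\le\varepsilon\le1/3$ | $\Omega(1/\varepsilon)$ |
| | [Zha26] | $\varepsilon=1/4$ | $\Omega(d)$ |
| | **Theorem 1.3** | $2^{-d/4}\le\varepsilon\le1/4$ | $\widetilde\Omega(\sqrt d/\varepsilon)$ |

### 1.2 Technical overview for the algorithm

**Prices in place of reflections.** We build a feasible solution of the dual adversary program instead of a circuit. Moving a qsample along an annealing path then has a *price* per unit of path length, which plays the role of the reflection cost. We replace the body by a convex potential $V$ with slope $O(d)$. The price is then $\widetilde O(d)$ times the square root of the Poincaré constant (Lemma 4.1). This alone gives $\widetilde O(d^{3/2}/\varepsilon)$.

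**Thermal qsamples.** Let $U=V+t|x|^2/2$ be the potential in Gaussian cooling, and consider
$$H=-\tfrac{w^2}{2}\Delta+U,\qquad w\asymp b/d,$$
where $b\ge1$ is a parameter. The thermal state of $H$ is represented by a log-concave measure on Brownian loops of size $w$. We anneal the qsample of this measure. The loops can be opened from a point, and closed again, along a path of length $\widetilde O(\sqrt b)$. The volume is therefore recovered without bias.

**The source of the saving.** Two opposite points $x,y$ of the loop have density $\psi^2$, where $\psi$ is proportional to the kernel of $e^{-H/2}$. Hence $(H_x-H_y)\psi=0$, and this equation involves the oracle only through $V(x)-V(y)$. Along a free loop, this difference can have size $b$. A quantum particle, however, barely penetrates a steep wall. Balancing kinetic and potential energy suggests that $V$ has size only $b^{2/3}$ in the thermal state, and Lemma 4.3 proves this. The ratio $b^{1/3}$ is our gain.

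**Using the equation.** Many states are annihilated by $H_x-H_y$, so the equation does not determine $\psi$. We show that, from any perturbation of the qsample, one can subtract an element of the range of this operator and leave only a perturbation at the short length scale $w$ (Lemma 5.2). Short-scale perturbations have a price that depends on $b$ alone. For $t\asymp1$ the total price is
$$\widetilde O\big(d\,b^{-1/3}+b^{11/6}\big).$$
This is $\widetilde O(d^{11/13})$ at $b=d^{6/13}$. The path has length $\widetilde O(\sqrt d)$, and $11/13+1/2=35/26$.

### 1.3 Technical overview for the lower bound

We take a product of $\widetilde\Theta(d)$ low-dimensional cross-polytopes and attach a pyramid to each facet with some probability. Changing that probability by $\widetilde O(\varepsilon/d)$ changes the volume by more than a factor $1+\varepsilon$. A membership query computes an AND of at most one random bit per factor, and its sensitivity to the probability is only $O(\sqrt d)$.

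### 1.4 Related work

**Quantum annealing and the adversary bound.** Accumulating the logarithm of the normalization constant in one phase is Zhang's idea [Zha26]. Lemmas 3.3 and 3.4 are a continuous version of it, and the fourth-moment hypothesis in Proposition 5.1 follows the same paper. Cornelissen, Apers, and Gribling [CAG26] brought adversary solutions to volume estimation in the form of transducers. Belovs [Bel15] built an adversary solution for group testing by integrating along a path of measures. Lemma 4.1 is an adversary counterpart of the Witten-Laplacian factorization of Leng, Ding, Chen, and Lin [LDCL26].

**Schrödinger operators.** Convex potentials have been studied as a tool for quantum optimization [CHW+25] and as a ground-state problem [Lee25]. The loop representation of a thermal state is classical [Sim05]. Lemma 4.3 combines the IMS localization formula [Sim83] with the Jensen argument used for quantum Jarzynski relations [Tas00].

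**Hypocoercivity.** The test function in Lemma 5.2 is modeled on those used for kinetic dynamics [DMS15, CLW23]. Liu et al. [LPST26] apply related estimates to classical billiards.

**Roadmap.** Section 2 collects preliminaries. Section 3 develops prices, and Section 4 studies loop measures. Section 5 bounds the price of a thermal qsample. Section 6 proves the upper bounds, and Section 7 proves the lower bound.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_K$ for the gauge of $K$, and $\|\cdot\|$ for an $L^2$ norm. The letter $\xi$ denotes a standard Gaussian vector. A quantity is *polynomial* if it is at most $(d/\varepsilon)^{O(1)}$. We drop the subscript $K$ when the body is fixed.

For Theorem 1.1 we assume that $d$ is large and $d\ge\log^{10}(d/\varepsilon)$. Otherwise the theorem follows from [Zha26, Theorem 6.1]. Put
$$G=8d,\qquad\theta=(\varepsilon/d)^{10}.$$

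### 2.1 The potential

**Fact 2.1** (Bizeul–Klartag [BK25, Theorem 1.5 and (10)]). *If $X$ is isotropic and log-concave, then $\mathbb E\,\mathsf g(\xi)\le C\log d\cdot\mathbb E\,\mathsf g(X)$ for every gauge $\mathsf g$.*

**Fact 2.2** (Kook–Vempala [KV26, Theorem 1.1]). *If $\pi_0$ is log-concave and $\mathbb E_{\pi_0}xx^\top\preceq CI$, then the measures $\pi_t\propto e^{-t|x|^2/2}\pi_0$ satisfy $\mathrm{Var}_{\pi_t}|x|^2\le d\log^{O(1)}d$ for all $t\ge0$.*

Let $K$ be near-isotropic with mean $m$. An isotropic body lies between the balls of radii $1$ and $d+1$ [KLS95]. Hence $B(0,1/4)\subseteq K\subseteq B(0,3d)$, and $\frac12(K-m)\subseteq K$. Fact 2.1, Jensen's inequality, and Gaussian concentration give a number $\mathsf M=\Theta(\log d)$ such that
$$(\mathbb E\|\xi\|_K^4)^{1/4}\le\mathsf M,\qquad\Pr[\|\xi\|_K>\mathsf M+s]\le e^{-s^2/32}.\tag{1}$$

Define
$$V^0(x)=G(\|x\|_K-1)_+,\qquad V(x)=\mathbb E\,V^0(x+\theta\xi),\qquad U_t=V+t|x|^2/2.$$
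The function $V$ is smooth and convex, with bounded derivatives of every positive order. Moreover,
$$0\le V^0\le V\le V^0+\theta G\mathsf M,\qquad V(x+z)-V(x)\le G\|z\|_K\le4G|z|.\tag{2}$$
The increment bound also holds for $V^0$.

Since $e^{-V^0(x)}=\int_1^\infty Ge^{-G(\rho-1)}\mathbf 1[x\in\rho K]\,d\rho$, we have
$$\int e^{-V^0}=a_d\,\mathrm{vol}(K),\qquad a_d=\int_1^\infty G\rho^de^{-G(\rho-1)}d\rho.\tag{3}$$
The same formula shows that the law proportional to $e^{-V^0}$ is that of $\rho X$, where $X$ is uniform on $K$, $\rho$ is independent of $X$, and $\mathbb E\rho^2=O(1)$. By (2), Fact 2.2 applies to $\pi_t\propto e^{-U_t}$. Also $\mathbb E_{\pi_t}e^{|x|/(C\sqrt d)}\le2$, by log-concavity at $t=0$ and monotonicity in $t$.

### 2.2 Log-concave measures

We use Prékopa's theorem and the Brascamp–Lieb inequality [BL76]. The latter says that a density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$ satisfies $\mathrm{Var}\,h\le\mathbb E[\nabla h^\top(\nabla^2\Phi)^{-1}\nabla h]$. Both extend, by finite-dimensional approximation, to convex perturbations of Gaussian measures on path space [FÜ00].

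For a density $e^{-\Phi}$, put $\nabla^*v=-\mathrm{div}\,v+v\cdot\nabla\Phi$. If $\nabla v$ is symmetric, integration by parts gives Bochner's identity
$$\|\nabla^*v\|^2=\mathbb E\|\nabla v\|_{\rm HS}^2+\mathbb E[v^\top\nabla^2\Phi\,v].\tag{4}$$

**Fact 2.3** (see [BGL14]). *Let $\Phi$ be smooth with bounded Hessian $\nabla^2\Phi\succeq\kappa I$, where $\kappa>0$. Every smooth Lipschitz $u$ of mean zero equals $\nabla^*\nabla\varphi$ for a smooth $\varphi$ with $\|\nabla\varphi\|\le\kappa^{-1/2}\|u\|$ and $\sup|\nabla\varphi|\le\mathrm{Lip}(u)/\kappa$. Identity (4) holds for $v=\nabla\varphi$.*

For a family $\mu_\lambda\propto e^{-\lambda D}\mu_0$, we have
$$\int_0^1\mathrm{Var}_\lambda D\,d\lambda=\mathbb E_0D-\mathbb E_1D.\tag{5}$$
We also use the entropy inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^f$.

### 2.3 The adversary bound

**Fact 2.4** ([Rei11, LMR+11]). *Let $\mathcal X,\mathcal Y$ be disjoint sets of bit strings. Suppose there are vectors $a_{x,j},a'_{y,j}$ with $\sum_j\|a_{x,j}\|^2\le A$, $\sum_j\|a'_{y,j}\|^2\le A$, and*
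$$\sum_{j:\,x_j\ne y_j}\langle a_{x,j},a'_{y,j}\rangle=1\qquad(x\in\mathcal X,\ y\in\mathcal Y).$$
*Then $O(A)$ quantum queries distinguish $\mathcal X$ from $\mathcal Y$ with bounded error.*

## 3 Query costs from the adversary bound

### 3.1 Prices

Let $\eta=(\varepsilon/d)^{C}$, where the constant $C$ is chosen last. None of the polynomial bounds below depends on it.

For any $x$, we can round $x/|x|$ to a dyadic vector and perform binary search along its ray. This decision tree has depth $q=O(\log(d/\eta))$ and determines $\|x\|_K$ to within $\eta|x|/G$. Hence it determines $V^0_K(x)$ to within $\eta|x|$. All of these trees query a common finite set $\mathcal Q$ of dyadic points.

Let $\mathcal K$ contain one near-isotropic body for each answer string on $\mathcal Q$ that occurs. Bodies with the same string have volumes within a factor $1+O(d\eta)$. It therefore suffices to treat the finite family $\mathcal K$.

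For a matrix $M$ indexed by $\mathcal K\times\mathcal K$, let $\Gamma(M)$ be the infimum of the numbers $A$ for which
$$M(K,K')=\sum_{j\in\mathcal Q:\ \mathbf 1_K(j)\ne\mathbf 1_{K'}(j)}\langle a_{K,j},a'_{K',j}\rangle+\theta\langle a_{K,*},a'_{K',*}\rangle.$$
Here we require $\sum_j\|a_{K,j}\|^2\le A$ and $\sum_j\|a'_{K,j}\|^2\le A$ for every $K$, with $j$ ranging over $\mathcal Q\cup\{*\}$. The extra index $*$ absorbs small errors.

Taking direct sums shows that $\Gamma$ is a norm. It is invariant under transposition, and it does not increase when rows or columns are multiplied by scalars of modulus at most one. We say that $M$ has **price** $p_K$ if $M(K,K')=p_KM'(K,K')$ with $\Gamma(M')\le1$. The prices of boundedly many matrices add, up to a constant factor.

**Lemma 3.1 (Integration).** *Let $\alpha_K,\beta_K\in L^2(d\omega)$, and let $M_\omega$ have price $p_K(\omega)$. Then:*

1. *$\int\alpha_K\beta_{K'}M_\omega(K,K')\,d\omega$ has price $\|p_K\alpha_K\|\max_{K'}\|\beta_{K'}\|$.*
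2. *$\int\alpha_K\beta_{K'}M_\omega(K',K)\,d\omega$ has price $\|\alpha_K\|\max_{K'}\|p_{K'}\beta_{K'}\|$.*
3. *$\int\alpha_K\beta_{K'}\,d\omega$ has price $\theta^{-1}\|\alpha_K\|\max_{K'}\|\beta_{K'}\|$.*

*Proof.* Write $M_\omega=p_K(\omega)M'_\omega$. If $M'_\omega$ takes finitely many values, multiply its vectors by $\overline{p_K\alpha_K}$ and by $\beta_{K'}$, and regard them as square-integrable functions of $\omega$. This proves (1). The general case follows by approximation, since $\Gamma$ is a norm on a finite-dimensional space. Transposition gives (2). For (3), use only the index $*$. ∎

### 3.2 Evaluating the potential

**Lemma 3.2 (Evaluation).** *Let $x(\omega),y(\omega)$ be points that do not depend on $K$. Suppose $\|\beta_K\|\le1$ and $\|(|x|+|y|)\beta_K\|$ is polynomial.*

*(a) Let $W_K$ be $V_K(x)-V_K(y)$ or $V_K(x)$. If $A\ge1$ and $\|W_K\beta_K\|\le A$ for all $K$, then $\int\alpha_K(W_K-W_{K'})\beta_{K'}$ has price $\widetilde O(A\|\alpha_K\|+\|W_K\alpha_K\|)$.*

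*(b) For vector-valued $\alpha_K$, the matrix $\int\alpha_K\cdot(\nabla V_K(x)-\nabla V_{K'}(x))\beta_{K'}$ has price $\widetilde O(d\|\alpha_K\|)$.*

*Proof.* First consider $W^0_K=V^0_K(x')-V^0_K(y')$, where $x',y'$ do not depend on $K$. Run the two decision trees in succession, and let $I_\omega(K,K')$ indicate that $K$ and $K'$ reach the same leaf.

The matrix $I_\omega$ is a Gram matrix of unit vectors, so $\Gamma(I_\omega)\le1/\theta$. The entry of $1-I_\omega$ counts the nodes that both bodies reach and at which their answers differ. Each body reaches at most $2q$ nodes, so $\Gamma(1-I_\omega)\le2q$.

Let $e_K$ be the error of the computed value, so that $|e_K|\le\eta(|x'|+|y'|)$. Then
$$W^0_K-W^0_{K'}=(W^0_K-W^0_{K'})(1-I_\omega)+(e_K-e_{K'})I_\omega.$$
Apply Lemma 3.1, moving the factor $|x'|+|y'|$ in the error terms to $\beta$. The matrix $\int\alpha_K(W^0_K-W^0_{K'})\beta_{K'}$ has price
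$$O(q)\Big(\|W_K^0\alpha_K\|+\|\alpha_K\|\max_{K'}\|W^0_{K'}\beta_{K'}\|\Big)+O(\eta/\theta)\|\alpha_K\|\max_{K'}\|(|x'|+|y'|)\beta_{K'}\|.\tag{6}$$
In both applications, the choice of $\eta$ makes the last term negligible.

For (a), adjoin $\xi$ to $\omega$. Take $x'=x+\theta\xi$, and take $y'=y+\theta\xi$ or $y'=0$. Then $\mathbb E_\xi W^0=W$ and $\mathbb E_\xi(W^0-W)^2\le1$.

For (b), take $x'=x+\theta\xi$ and $y'=x$. Gaussian integration by parts gives $\nabla V(x)=\theta^{-1}\mathbb E_\xi[\xi W^0]$. Also $|W^0|\le\theta G(\|\xi\|_K+\|{-\xi}\|_K)$. Apply (6) to $\theta^{-1}\alpha_K\cdot\xi$ and use (1). ∎

### 3.3 Phase accumulation

Given probability measures $\mu_K$ and functions $u_K$, write
$$[u](K,K')=\int u_K\sqrt{d\mu_K\,d\mu_{K'}}.$$

A **leg** is a family of finite measures $e^{-\lambda D_K}m_K$, for $0\le\lambda\le1$. Let $e^{f_K(\lambda)}$ be their masses and $\mu_{K,\lambda}$ their normalizations. Put $u_{K,\lambda}=D_K-\mathbb E_\lambda D_K$. The leg has **cost** $A$ if:

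- $[u_\lambda]$ has a price $p_K(\lambda)$ with $\int_0^1p_K(\lambda)^2d\lambda\le A^2$ for every $K$;
- the *direct term* $\int(D_K-D_{K'})\sqrt{d\mu_{K,\lambda}\,d\mu_{K',\lambda}}$ has $\Gamma$-norm at most $A$ for every $\lambda$.

For real $\tau$, define
$$S^\tau_\lambda(K,K')=e^{i\tau(f_K(\lambda)-f_{K'}(\lambda))}\int\sqrt{d\mu_{K,\lambda}\,d\mu_{K',\lambda}}.$$

**Lemma 3.3.** *A leg of cost $A$ satisfies $\Gamma(S_1^\tau-S_0^\tau)\le(1+3|\tau|)A$.*

*Proof.* We have $\partial_\lambda\sqrt\mu=-\frac12u\sqrt\mu$ and $\partial_\lambda f=u-D$. Therefore
$$\partial_\lambda S^\tau_\lambda=e^{i\tau(f_K-f_{K'})}\Big(-\tfrac12([u]+[u]^\top)+i\tau\big([u]-[u]^\top-\text{direct term}\big)\Big).$$
Integrate over $\lambda$ using Lemma 3.1. ∎

**Lemma 3.4 (Readout).** *Suppose a sequence of legs, each traversed in either direction, starts at a measure that does not depend on $K$. Suppose the matrices $S^\tau$ agree at the junctions, and the total cost is $A$, with $1\le A\le(d/\varepsilon)^3$. If the final log-mass $f_K$ lies in a known interval of polynomial length, then $\widetilde O(A/\varepsilon)$ queries estimate it within $\varepsilon/5$, with probability at least $9/10$.*

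*Proof.* Initially $S^\tau=1$. At the end, $\Gamma(1-S^\tau)\le(1+3|\tau|)A$ by Lemma 3.3. Since
$$1-e^{i\tau(f_K-f_{K'})}=(1-S^\tau)-e^{i\tau(f_K-f_{K'})}(1-S^0),$$
the left side has $\Gamma$-norm $O((1+|\tau|)A)$.

Put $\delta=\varepsilon/10$, and average over $\tau$ with density proportional to $(\sin(\delta\tau/4)/\tau)^4$. This density has $\mathbb E|\tau|=O(1/\delta)$, and its Fourier transform vanishes outside $(-\delta,\delta)$. We obtain a matrix $M$ with $\Gamma(M)<A'=O(A/\varepsilon)$ that equals $1$ whenever $|f_K-f_{K'}|\ge\delta$.

Write $M=M_1+\theta M_*$, separating the index $*$. Since $\theta A'\le1/2$, the entrywise series $\sum_{k\ge0}(\theta M_*)^k$ is a matrix of inner products between vectors of squared norm at most $2$. Its entrywise product with $M_1$ equals $1$ wherever $M$ does.

Tensoring the vectors and applying Fact 2.4, we can distinguish $f_K\le a$ from $f_K\ge a+\delta$ with $O(A')$ queries, for any threshold $a$. Binary search with error reduction finishes the proof. ∎

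## 4 Loop measures

Put $t_0=4\mathsf M^2$. Throughout Sections 4 and 5,
$$(\varepsilon/d)^2\le t\le2t_0,\qquad0<b\le\sqrt d,\qquad w=b/G,\qquad U=U_t.$$

### 4.1 Definitions and the first-order bound

Let $\mathbb W_w$ be the measure on continuous loops $X_s=X_0+wB_s$, for $s\in\mathbb R/\mathbb Z$. Here $X_0$ has Lebesgue measure and $B$ is a standard Brownian bridge. This measure is invariant under rotation of $s$. Define
$$d\mu^{t,\lambda}=\frac1{Z_w(t,\lambda)}\exp\Big(-(1-\lambda)U(X_0)-\lambda\int_0^1U(X_s)\,ds\Big)d\mathbb W_w.$$
At $\lambda=0$, the point $X_0$ has law $\pi_t$, and the rest of the loop is independent of $X_0$ and $K$. In particular, $Z(t,0)=\int e^{-U_t}$, and the matrices $S^\tau$ at $\lambda=0$ do not depend on $w$. We call $\mu^{t,1}$ the **thermal measure**.

Put $c(X)=(X_0+X_{1/2})/2$. We measure a displacement $Y$ of a loop by
$$|Y|_*^2=|c(Y)|^2+\int_0^1|\dot Y_s|^2ds,$$
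and take gradients in this norm. For every $s$,
$$|Y_s|^2\le2|Y|_*^2,\qquad|Y|_*^2\le2|Y_s|^2+3\int|\dot Y|^2.$$
A *test function* is a $C^1$ function $h$ of the loop such that $h$ and $\nabla h$ grow at most exponentially in $\sup_s|X_s|$.

The Gaussian part of $\mu^{t,\lambda}$ has quadratic form at least $\frac t3|Y|_*^2$, because $tw^2\le1$. Thus $\mu^{t,\lambda}$ has Poincaré constant at most $3/t$, and the law of $c(X)$ is $(t/3)$-strongly log-concave.

**Lemma 4.1 (First-order bound).** *Let $\gamma$ be a Gaussian measure on loops, and let $\varsigma$ be a measure on $[0,1]$ of mass at most one, neither depending on $K$. Let $\mu_K\propto\exp(-\int V_K(X_s)\,d\varsigma)\gamma$, with $\sup_s\mathbb E|X_s|^2$ polynomial. If*
$$\mathbb E_{\mu_K}[u_Kh]\le N_K\|\nabla h\|$$
*for all test functions $h$, then $[u]$ has price $\widetilde O(dN_K)$. In particular, under a Poincaré inequality with constant $C_P$, a mean-zero $u$ has price $\widetilde O(d\sqrt{C_P}\,\|u_K\|)$.*

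*Proof.* The Riesz theorem gives a vector field $v_K$ with $\mathbb E|v_K|_*^2\le N_K^2$ and $\mathbb E[u_Kh]=\mathbb E\langle v_K,\nabla h\rangle_*$. Taking $h=\sqrt{d\mu_{K'}/d\mu_K}$ yields
$$[u](K,K')=\frac12\iint(v_K)_s\cdot\big(\nabla V_K(X_s)-\nabla V_{K'}(X_s)\big)\,d\varsigma(s)\sqrt{d\mu_K\,d\mu_{K'}}.$$
Apply Lemma 3.2(b). ∎

### 4.2 Opening the loop

**Lemma 4.2.** *Let $D=\int_0^1U(X_s)\,ds-U(X_0)$. Along the family $\mu^{t,\lambda}$,*
$$\int_0^1\mathrm{Var}_\lambda D\,d\lambda\le2b\mathsf M,\qquad-2b\mathsf M\le\log Z_w(t,1)-\log Z(t,0)\le0.$$
*Moreover, $\mathbb E_\lambda|X_s-X_0|^2=O(w^2d)$, and every fixed moment of $|X_s|$ is polynomial.*

*Proof.* By (1) and (2), $\mathbb E_0D\le Gw\mathsf M+tw^2d\le2b\mathsf M$. Rotation invariance gives $\mathbb E_1D=0$. Equation (5) proves the first claim. The second follows from $-\partial_\lambda\log Z_w=\mathbb E_\lambda D\in[0,2b\mathsf M]$.

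The same bounds give $\mathrm{KL}(\mu^{t,\lambda}\|\mu^{t,0})\le2b\mathsf M$. Apply the entropy inequality to $|X_s-X_0|^2/(4w^2)$ and to $|X_0|/(C\sqrt d)$. Higher moments follow because the law of $X_s$ is log-concave. ∎

### 4.3 The boundary layer

Let $H=-\frac{w^2}2\Delta+U$. By the Feynman–Kac formula [Sim05], the kernel of $e^{-TH}$ is
$$k_T(x,y)=(2\pi w^2T)^{-d/2}e^{-|x-y|^2/(2w^2T)}\;\mathbb E\exp\Big(-\int_0^TU(X_s)\,ds\Big).\tag{7}$$
Here $X_s=(1-s/T)x+(s/T)y+wB_s$, and $B$ is a Brownian bridge of duration $T$. Thus
$$\mathrm{Tr}\,e^{-H}=(2\pi w^2)^{-d/2}Z_w(t,1).$$
Under the thermal measure, $X_0$ has density $k_1(x,x)/\mathrm{Tr}\,e^{-H}$.

**Lemma 4.3 (Boundary layer).** *Let $b\ge1$ and $\ell=2b^{2/3}$. Under the thermal measure,*
$$\Pr[V^0(X_0)\ge j\ell]\le e^{8-j/2}\qquad\text{for integers }0\le j\le d^{2/3}.$$
*Consequently, every $f$ with polynomial $L^4$ norm satisfies*
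$$\big\|(V(X_0)+V(X_{1/2}))f\big\|\le\widetilde O(b^{2/3})\|f\|+\theta.\tag{8}$$

*Proof.* Write $P(s)=\Pr[V^0(X_0)\ge s]$. Fix $0<s\le G/4$, and put $a=1+s/G$. We show that a state supported on $\{V^0\ge s\}$ can lower its free energy by contracting.

On that set, $V^0(x)=s+aV^0(x/a)$. Hence, by (2),
$$U(x)\ge s-1+U(x/a).\tag{9}$$
Let $H'=-\frac{w^2}2\Delta+U(\cdot/a)$, and define
$$J(\vartheta)=\log\mathrm{Tr}\exp\big(\tfrac{\vartheta w^2}2\Delta-U\big).$$
Rescaling gives $\log\mathrm{Tr}\,e^{-H'}=J(a^{-2})$. The function $J$ is convex by the Gibbs variational principle. Lemma 4.2, applied to $w$ and to $w/\sqrt2$, gives
$$J(1/2)-J(1)\le\tfrac d2\log2+2b\mathsf M\le d.$$
Since $1-a^{-2}\le2s/G\le1/2$, convexity gives
$$\log\frac{\mathrm{Tr}\,e^{-H'}}{\mathrm{Tr}\,e^{-H}}\le\frac{4sd}G=\frac s2.\tag{10}$$

Now let $\phi=\min\{1,(V^0-s)_+/\ell\}$. This function vanishes off $\{V^0\ge s\}$, and
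$$\tfrac{w^2}2|\nabla\phi|^2\le8b^2/\ell^2=\ell.$$
Let $(E_n,e_n)$ and $(E'_k,e'_k)$ be real orthonormal eigensystems of $H$ and $H'$. Define weights
$$q_{nk}=\frac{e^{-E_n}}{\mathrm{Tr}\,e^{-H}}\langle e'_k,\phi e_n\rangle^2.$$
Their sum is $\mathsf m=\mathbb E\phi(X_0)^2\ge P(s+\ell)$.

Integration by parts gives the localization formula
$$\langle\phi e_n,H\phi e_n\rangle=E_n\|\phi e_n\|^2+\tfrac{w^2}2\big\||\nabla\phi|e_n\big\|^2.$$
Together with (9), it yields
$$\sum_{n,k}q_{nk}(E'_k-E_n+s-1)\le\ell P(s).$$
On the other hand, $\|\phi e'_k\|\le1$, so (10) gives $\sum_{n,k}q_{nk}e^{E_n-E'_k}\le e^{s/2}$. By Jensen's inequality,
$$\frac1{\mathsf m}\sum_{n,k}q_{nk}(E'_k-E_n)\ge-\frac s2-\log\frac1{\mathsf m}.$$
Combining the two estimates gives
$$\frac s2-1\le\log\frac1{\mathsf m}+\frac{\ell P(s)}{\mathsf m}.$$

Take $s=j\ell$ with $j\ge16$. Either $\mathsf m\le e^{-s/4}\le e^{-j/2}$, or $\ell P(s)/\mathsf m\ge s/4-1\ge3\ell$. Therefore
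$$P((j+1)\ell)\le\max\{e^{-j/2},\,P(j\ell)/3\}.$$
The tail bound is trivial for $j\le16$, and it follows for larger $j$ by induction.

For (8), take $j$ to be a large multiple of $\log(d/\varepsilon)$. On the exceptional event, use Hölder's inequality and the polynomial moments of $V(X_s)$. ∎

### 4.4 Curvature of the kernel

**Lemma 4.4.** *For $b\ge1$, we have $-\nabla_x^2\log k_{1/2}(x,y)\preceq32b^{2/3}w^{-2}I$.*

*Proof.* Let $A(T)$ be the supremum of $-\partial_e^2\log k_T(x,y)$ over $x,y$ and unit directions $e$, with derivatives in $x$. Differentiate (7) twice and drop a variance term. This gives
$$-\partial_e^2\log k_T\le\frac1{w^2T}+tT+\int_0^T\widehat{\mathbb E}\,\partial_e^2V(X_s)\,ds,$$
where $\widehat{\mathbb E}$ refers to the bridge weighted by $\exp(-\int U)$. In particular, $TA(T)$ is bounded on $(0,1]$.

Under $\widehat{\mathbb E}$, the point $X_s$ has density $\varrho\propto k_s(x,\cdot)k_{T-s}(\cdot,y)$. Since the kernels are symmetric,
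$$\widehat{\mathbb E}(\partial_e\log\varrho)^2=-\widehat{\mathbb E}\,\partial_e^2\log\varrho\le A(s)+A(T-s).$$
Integration by parts and $|\partial_eV|\le4G$ give
$$\widehat{\mathbb E}\,\partial_e^2V(X_s)\le4G\big(\sqrt{A(s)}+\sqrt{A(T-s)}\big).$$

Put $T_*=b^{-2/3}/4$ and $A_*=\sup_{T\le T_*}w^2TA(T)$. The preceding inequalities imply
$$A_*\le2+16bT_*^{3/2}\sqrt{A_*}=2+2\sqrt{A_*}.$$
Hence $A_*\le8$ and $A(T_*)\le32b^{2/3}w^{-2}$.

Finally, $k_{T_*}(x,x')e^{A(T_*)|x|^2/2}$ is log-convex in $x$. Log-convexity is preserved under integration against $k_{1/2-T_*}(x',y)\,dx'$, so the bound passes to $k_{1/2}$. ∎

## 5 The price of a thermal qsample

**Proposition 5.1.** *Let $1\le b\le\sqrt d$, and let $\mu_K$ be the thermal measure. If $u_K$ has mean zero and polynomial $L^4$ norm, then $[u]$ has price*
$$\widetilde O\Big(1+\big(d\,b^{-1/3}t^{-1/2}+b^{11/6}\big)\|u_K\|\Big).$$

### 5.1 Two opposite points of the loop

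The pair $(x,y)=(X_0,X_{1/2})$ has density $\psi^2$, where
$$\psi=k_{1/2}\big/\sqrt{\mathrm{Tr}\,e^{-H}}.$$
Use the coordinates $c=(x+y)/2$ and $r=2(x-y)$. By (7),
$$\psi^2=\exp\big(-|r|^2/(2w^2)-F(c,r)\big).$$
The function $F$ is smooth, even in $r$, and convex by Prékopa's theorem. A positive semidefinite block matrix is at most twice its block diagonal. Lemma 4.4 therefore gives
$$0\preceq\nabla^2F\preceq\Lambda w^{-2}I,\qquad\Lambda=256b^{2/3}.\tag{11}$$
Symmetry and the Brascamp–Lieb inequality give
$$\mathbb E[rr^\top\mid c]\preceq w^2I.\tag{12}$$

Define the symmetric operator
$$\mathcal A=\nabla_c^*\nabla_r+\nabla_r^*\nabla_c$$
on $L^2(\psi^2)$. Since $H$ commutes with $e^{-H/2}$, we have $H_x\psi=H_y\psi$. In the new coordinates, this reads
$$2w^2\,\nabla_c\cdot\nabla_r\psi=(U(x)-U(y))\psi.$$
Write $\psi=\psi_K$, $\psi'=\psi_{K'}$, and $W_K=V_K(x)-V_K(y)$. Expanding $\mathcal A$, the first-order terms cancel, and we obtain
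$$\mathcal A\frac{\psi'}\psi=-\frac2{\psi^2}\big(\psi\,\nabla_c\cdot\nabla_r\psi'-\psi'\,\nabla_c\cdot\nabla_r\psi\big)=\frac{W_K-W_{K'}}{w^2}\,\frac{\psi'}\psi.\tag{13}$$

### 5.2 Removing the long-range part of a perturbation

**Lemma 5.2 (Decomposition).** *Let $u$ be a mean-zero function of the loop with polynomial supremum norm. There is a smooth $\chi(c,r)$ such that $\chi$ and $g=\mathcal A\chi$ have polynomial $L^4$ norms, and*
$$\|\chi\|\le2wt^{-1/2}\|u\|,\qquad\|g\|\le Cb^{1/3}\|u\|.$$
*Moreover, for every test function $h$,*
$$\mathbb E[(u-g)h]\le Cwb^{1/3}\|u\|\,\|\nabla h\|.\tag{14}$$

*Proof.* Introduce a noisy observation $z=c+w\xi$, with density $e^{-\Phi}$. Then
$$\nabla^2\Phi=w^{-2}I-w^{-4}\mathrm{Cov}(c\mid z).$$
Since the law of $c$ is $(t/3)$-strongly log-concave, $\nabla^2\Phi\succeq(3/t+w^2)^{-1}I\succeq(t/4)I$. Given $z$, the Gaussian part of the loop measure has quadratic form at least $w^{-2}|Y|_*^2$. So the conditional Poincaré constant is at most $w^2$.

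*Construction.* Let $\tilde u(z)=\mathbb E[u\mid z]$. Its gradient is $w^{-2}\mathrm{Cov}(u,c\mid z)$, which has norm at most $\sup|u|/w$. Solve $\nabla^*\nabla\varphi=\tilde u$ using Fact 2.3. Then
$$\|\nabla\varphi\|\le2t^{-1/2}\|u\|,\qquad\mathbb E\|\nabla^2\varphi\|_{\rm HS}^2+\mathbb E[\nabla\varphi^\top\nabla^2\Phi\,\nabla\varphi]\le\|u\|^2.\tag{15}$$
Set
$$v(c)=\mathbb E[\nabla\varphi(z)\mid c],\qquad\chi=r\cdot v(c).$$
The matrix $\nabla v=\mathbb E[\nabla^2\varphi(z)\mid c]$ is symmetric, and
$$g=\nabla_c^*v+\nabla_r^*\big((\nabla v)r\big).$$
The bound on $\|\chi\|$ follows from (12) and (15).

By Fact 2.3, $\nabla\varphi$ is bounded by a polynomial. Hence so are $v$ and $\nabla v$. By (11) and the moment bounds, $\nabla F$ has polynomial moments. This proves the $L^4$ claims.

*The norm of $g$.* Given $z$, the pair $(c,r)$ has a potential with Hessian $w^{-2}I+\nabla^2F$. For $0\le s\le\Lambda$, we have $1/(1+s)\le1-s/(1+\Lambda)$. The Brascamp–Lieb inequality and (11) therefore give
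$$\mathrm{Cov}(c\mid z)\preceq w^2I-\frac{w^4}{1+\Lambda}\mathbb E[\nabla_c^2F\mid z].$$
Equivalently, $\mathbb E[\nabla_c^2F\mid z]\preceq(1+\Lambda)\nabla^2\Phi$.

Apply (4) in the variable $c$, followed by Jensen's inequality and (15):
$$\|\nabla_c^*v\|^2\le\mathbb E\|\nabla^2\varphi\|_{\rm HS}^2+\mathbb E[\nabla\varphi(z)^\top\nabla_c^2F\,\nabla\varphi(z)]\le(1+\Lambda)\|u\|^2.$$
Apply (4) in the variable $r$, followed by (11) and (12):
$$\|\nabla_r^*((\nabla v)r)\|^2\le\mathbb E\|\nabla v\|_{\rm HS}^2+(1+\Lambda)w^{-2}\,\mathbb E|(\nabla v)r|^2\le(2+\Lambda)\|u\|^2.$$
Thus $\|g\|\le Cb^{1/3}\|u\|$.

*The remainder.* For a test function $h$, put
$$\tilde h(z)=\mathbb E[h\mid z],\qquad\bar h(c)=\mathbb E[\tilde h(z)\mid c].$$
The conditional Poincaré inequality and $\nabla\tilde h=w^{-2}\mathrm{Cov}(h,c\mid z)$ give
$$\|h-\bar h\|\le\|h-\tilde h\|\le w\|\nabla h\|,\qquad\|\nabla\tilde h\|\le\|\nabla h\|.$$
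The first inequality holds because $h-\bar h=\mathbb E[h-\tilde h\mid X]$.

Integration by parts gives
$$\mathbb E[u\tilde h]=\mathbb E[\nabla\varphi\cdot\nabla\tilde h],\qquad\mathbb E[g\bar h]=\mathbb E[v\cdot\nabla\bar h]=\mathbb E[v(c)\cdot\nabla\tilde h(z)].$$
Consequently,
$$\mathbb E[(u-g)h]=\mathbb E[u(h-\tilde h)]-\mathbb E[g(h-\bar h)]+\mathbb E[(\nabla\varphi(z)-v(c))\cdot\nabla\tilde h(z)].$$
The Gaussian Poincaré inequality in $\xi$ and (15) give $\|\nabla\varphi(z)-v(c)\|\le w\|u\|$. The right side is therefore at most $w(2\|u\|+\|g\|)\|\nabla h\|$, which proves (14). ∎

### 5.3 Proof of Proposition 5.1

Truncate $u$ at a large polynomial level and recenter it. By the fourth-moment hypothesis, this changes $u$ by at most $\theta$ in $L^2$. The change has price $1$ by Lemma 3.1(3). We may therefore apply Lemma 5.2.

Let $\mu_K^{xy}$ be the conditional law of the loop given $(x,y)$, and put
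$$B_{xy}(K,K')=\int\sqrt{d\mu_K^{xy}\,d\mu_{K'}^{xy}}.$$
Then
$$[u]=[u-g]+\int g_K\psi_K\psi_{K'}-\int g_K\psi_K\psi_{K'}(1-B_{xy}),\tag{16}$$
where the two integrals are over $(x,y)$. We price the three terms in turn.

**The short-range term.** By (14) and Lemma 4.1, $[u-g]$ has price $\widetilde O(dwb^{1/3}\|u\|)=\widetilde O(b^{4/3}\|u\|)$.

**The long-range term.** By (13) and the symmetry of $\mathcal A$,
$$\int g_K\psi_K\psi_{K'}=w^{-2}\int\chi_K(W_K-W_{K'})\psi_K\psi_{K'}.$$
There are no boundary terms, since the kernels have Gaussian decay. Lemma 3.2(a) and (8) give the price
$$w^{-2}\,\widetilde O(b^{2/3}\|\chi\|+\theta)=\widetilde O(1+d\,b^{-1/3}t^{-1/2}\|u\|).$$

**Filling in the loop.** Choose a polynomial $R$ such that $|x|+|y|>R$ has probability at most $\theta^2$ for every body. The matrices $1$ and $B_{xy}$ are Gram matrices of unit vectors, so $\Gamma(1-B_{xy})\le2/\theta$. By Lemma 3.1, the region $|x|+|y|>R$ contributes a price of $O(\|g\|)$.

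Now fix $|x|+|y|\le R$. We have
$$\mu_K^{xy}\propto e^{-D_K}\gamma^{xy},\qquad D_K=\int_0^1V_K(X_s)\,ds\ge0.$$
The Gaussian measure $\gamma^{xy}$ consists of two Ornstein–Uhlenbeck bridges and does not depend on $K$. Under it, the mean of $X_s$ lies in the convex hull of $0,x,y$, and its covariance is a multiple of $I$ bounded by $w^2I$. By convexity, (1), (2), and (5), the family $e^{-\lambda D_K}\gamma^{xy}$ satisfies
$$\int_0^1\mathrm{Var}_\lambda D_K\,d\lambda\le\mathbb E_0D_K\le V_K(x)+V_K(y)+1+b\mathsf M.$$

These measures have Poincaré constant at most $w^2$. Their relative entropy to $\gamma^{xy}$ is at most $\mathbb E_0D_K$, so their second moments are polynomial. By Lemma 4.1, the matrix $[D-\mathbb E_\lambda D]$ has price $\widetilde O(b)\sqrt{\mathrm{Var}_\lambda D_K}$.

Differentiate the overlap in $\lambda$, as in Lemma 3.3. This gives $1-B_{xy}=\frac12(N_{xy}+N_{xy}^\top)$, where $N_{xy}=\int_0^1[D-\mathbb E_\lambda D]\,d\lambda$ has price
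$$p_K(x,y)=\widetilde O(b)\sqrt{b+V_K(x)+V_K(y)}.$$
By Lemma 3.1 and (8), the last term of (16) has price
$$O\Big(\|p_Kg_K\|+\|g_K\|\max_{K'}\|p_{K'}\|\Big)=\widetilde O(1+b^{3/2}\|g_K\|)=\widetilde O(1+b^{11/6}\|u_K\|).$$

Adding the three prices proves the proposition. ∎

## 6 Quantum volume estimation by thermal cooling

### 6.1 The schedule

We start from the Gaussian weight $e^{-t_0|x|^2/2}$ and switch on $V$. We then halve $t$ repeatedly.

**Lemma 6.1 (Initialization).** *The leg from $e^{-t_0|x|^2/2}$ to $e^{-U_{t_0}}$ has cost $\widetilde O(d)$.*

*Proof.* Here $D=V(X_0)$. By (1) and $t_0=4\mathsf M^2$, we have $\mathbb E_0V^2=O(1)$. Tilting by $e^{-\lambda V}$ can only decrease this moment. Lemma 4.1 bounds the price, and Lemma 3.2(a) bounds the direct term. ∎

**Lemma 6.2 (One halving).** *For $2(\varepsilon/d)^2\le t\le t_0$, at most three legs of total cost $\widetilde O(d^{35/26})$ lead from $e^{-U_t}$ to $e^{-U_{t/2}}$.*

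*Proof.* Put $b=d^{6/13}t/t_0$.

If $b\le1$, stay at $\lambda=0$ and use the single leg with $D=-t|X_0|^2/4$. Its direct term is zero. By Fact 2.2 and Lemma 4.1, its cost is
$$\widetilde O(d\,t^{-1/2}\cdot t\sqrt d)=\widetilde O(d^{33/26}).$$

If $b>1$, use the legs
$$\mu^{t,0}\longrightarrow\mu^{t,1}\longrightarrow\mu^{t/2,1}\longrightarrow\mu^{t/2,0}.$$

*Opening and closing the loop.* By Lemmas 4.1 and 4.2, the prices in the first and third legs contribute
$$\widetilde O(d\sqrt{b/t})=\widetilde O(d^{16/13}).$$
The direct term is an average of differences $V(X_s)-V(X_0)$. Their $L^2$ norms are $O(Gw\sqrt d)=O(d)$, so Lemma 3.2(a) bounds it by $\widetilde O(d)$.

*Cooling the thermal measure.* In the middle leg, $D=-\frac t4\int|X_s|^2ds$, and the direct term is zero. Put
$$\mathsf f_1(s)=\log Z_w(s,1),\qquad\mathsf f_0(s)=\log Z(s,0).$$
Both functions are convex. On $[t/4,2t]$, they differ by at most $2b\mathsf M$ by Lemma 4.2, and $\mathsf f_0''=\widetilde O(d)$ by Fact 2.2. Therefore
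$$\begin{aligned}\int_0^1\mathrm{Var}_\lambda D\,d\lambda&=\frac t2\big(\mathsf f_1'(t)-\mathsf f_1'(t/2)\big)\\&\le\frac t2\left(\frac{\mathsf f_1(2t)-\mathsf f_1(t)}t-\frac{\mathsf f_1(t/2)-\mathsf f_1(t/4)}{t/4}\right)=\widetilde O(t^2d+b).\end{aligned}$$
The function $D$ has polynomial moments. By Proposition 5.1, the leg has cost
$$\widetilde O\Big(\big(d\,b^{-1/3}t^{-1/2}+b^{11/6}\big)\big(t\sqrt d+\sqrt b\big)\Big).$$
Up to logarithmic factors, the four products satisfy
$$d^{3/2}b^{-1/3}t^{1/2}\lesssim d^{35/26},\qquad d\,b^{1/6}t^{-1/2}\lesssim d^{16/13},$$
$$b^{11/6}t\sqrt d\lesssim d^{35/26},\qquad b^{7/3}\lesssim d^{14/13}.$$
This proves the lemma. ∎

### 6.2 Proof of the main theorem

*Proof of Theorem 1.1.* Apply Lemma 6.1, and then apply Lemma 6.2 until $t<2(\varepsilon/d)^2$. There are $O(\log(d/\varepsilon))$ legs, and their total cost is $\widetilde O(d^{35/26})$.

The final log-mass is $f_K=\log\int e^{-U_t}$. By (2), (3), and Jensen's inequality,
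$$\big|f_K-\log(a_d\,\mathrm{vol}K)\big|\le\theta G\mathsf M+\tfrac t2\,\mathbb E_{\pi_0}|x|^2\le\varepsilon/10.$$
In particular, $|f_K|=O(d\log d)$. Lemma 3.4 returns an estimate $\widehat f$ within $\varepsilon/5$, using $\widetilde O(d^{35/26}/\varepsilon)$ queries. Output $e^{\widehat f}/a_d$. ∎

*Proof of Corollary 1.2.* Run Algorithm 3 of [Zha26] with accuracy $1/4$, at a cost of $\widetilde O(d^{5/2})$ queries. By the proof of Lemma 6.5 there, one covariance block ends within trace distance $1/100$ of $L=\Omega(d\log^2d)$ independent qsamples of the final pencil distribution.

Measure this block and add uniform offsets within the lattice cells. By Lemma B.2 and Appendix C of [Zha26], the result is within total variation distance $1/50$ of independent samples from the continuous distribution. With probability at least $1/(e+1)$, such a sample lies in the cylindrical part of the pencil. It then projects to a uniform point of $K$.

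The empirical mean and covariance of these points put $K$ in near-isotropic position with high probability [ALPT10]. Choose the map back to the original coordinates to be dyadic, apply Theorem 1.1, and correct the result by the determinant of the map. ∎

## 7 A lower bound on the precision term

### 7.1 The bodies

For $z\in\{0,1\}^{\{\pm1\}^k}$, with $k\ge2$, define
$$\mathsf g_z(x)=\sum_{j=1}^k|x_j|-z_{\mathrm{sgn}(x)}\min_j|x_j|,\qquad K_z=\{x\in\mathbb R^k:\mathsf g_z(x)\le1\}.$$
The minimum vanishes on the coordinate hyperplanes, so $\mathsf g_z$ is well defined and continuous.

**Lemma 7.1.** *The set $K_z$ is convex and lies between the $\ell_1$ balls of radii $1$ and $2$. If $\bar z$ is the average of the bits of $z$, then*
$$\mathrm{vol}(K_z)=\frac{2^k}{k!}\Big(1+\frac{\bar z}{k-1}\Big).$$

*Proof.* The function $\mathsf g_z$ is piecewise linear and convex on each orthant. Near a point with exactly one zero coordinate $x_j$, it equals $\sum_{i\ne j}|x_i|+(1-z_\pm)|x_j|$, where $z_\pm$ is the bit on the relevant side. This expression is convex. Thus $\mathsf g_z$ is convex on generic lines, and hence everywhere by continuity.

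The inclusions follow from $\frac12\sum_j|x_j|\le\mathsf g_z(x)\le\sum_j|x_j|$. Finally, $\mathrm{vol}(K_z)=\frac1{k!}\int e^{-\mathsf g_z}$. An orthant contributes $1$ to this integral if its bit is $0$. It contributes $k/(k-1)$ if its bit is $1$, because the minimum of $k$ standard exponential variables is exponential with rate $k$. ∎

### 7.2 Proof of Theorem 1.3

Put $k=\lceil3\log_2(d/\varepsilon)\rceil\le d$ and $n=\lfloor d/k\rfloor$. Let
$$K=K_{z^1}\times\cdots\times K_{z^n}\times[-1,1]^{d-nk}.$$
This body satisfies the stated inclusions. Membership of a fixed point is either constant or an AND of at most $n$ bits.

Choose the bits independently, each equal to $1$ with probability $\sin^2\vartheta$. Let $p(\vartheta)$ be the acceptance probability of a $T$-query algorithm.

Represent each bit by a qubit in the state $e^{-i\vartheta Y}|0\rangle$, where $Y$ is the Pauli matrix. Let $\mathsf Y$ be the sum of $Y$ over these qubits. It commutes with every operation of the algorithm except the queries.

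If $\Pi$ projects $m\le n$ of the qubits onto $|1\cdots1\rangle$, then $\|[\mathsf Y,\Pi]\|_{\rm op}=\sqrt m$. So the commutator of $\mathsf Y$ with a query has norm at most $2\sqrt n$. The acceptance operator contains $T$ queries and their $T$ inverses. Hence
$$|p'(\vartheta)|\le4T\sqrt n.\tag{17}$$

Compare $\sin^2\vartheta=1/2$ with $\sin^2\vartheta=1/2+\delta$, where $\delta=8k\varepsilon/n$. For large $d$, we have $\delta\le1/4$, and the two angles differ by at most $2\delta$.

Since $2^k\ge(d/\varepsilon)^3$, Hoeffding's inequality shows that all $n$ averages $\bar z^i$ are within $\delta/4$ of their mean, with probability at least $0.99$. On these events, Lemma 7.1 shows that the two ranges of $\log\mathrm{vol}(K)$ are separated by at least
$$\frac{n\delta}{2k}=4\varepsilon>\log\frac{1+\varepsilon}{1-\varepsilon}.$$
A volume algorithm therefore yields a test whose two acceptance probabilities differ by at least $1/4$. By (17),
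$$T\ge\frac1{32\delta\sqrt n}=\frac{\sqrt n}{256\,k\varepsilon}=\Omega\!\left(\frac{\sqrt d}{\varepsilon\log^{3/2}(d/\varepsilon)}\right).\qquad∎$$
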